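\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{Adaptive Mean Field Correlated Equilibria\\ Are as Hard as Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Adaptive Mean Field Correlated Equilibrium (AMFCE) of Zhao et al.\ can be computed or learned efficiently. In this equilibrium a mediator issues private recommendations step by step, and obedience must be optimal given the current population distribution. Without that conditioning, regret minimization finds an equilibrium in polynomial time. We prove that with it the problem is PPAD-complete. Hardness holds for two actions, deterministic transitions that ignore the population, bounded linear rewards, and error $T^{1-c}$ at horizon $T$, for every fixed $c\in(0,1)$. No assumption is made on the support, memory or representation of the mediator: one trajectory of any approximate equilibrium solves the given PPAD instance with probability $0.99$. We also prove an unconditional lower bound for imitation learning. Recovering an approximate AMFCE from an exact expert that responds to the population can require $2^{T^{\Omega(1)}}$ demonstrations or queries, even if the learner knows the dynamics and can query both the expert and the reward. The proofs force the mediator either to exhibit a Nash equilibrium or to generate fresh randomness, and then use that randomness as the coins of an interactive proof.
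\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) describe a large population through one representative agent and a distribution over states. This removes the number of agents from the problem, but a Mean Field Nash Equilibrium (MFNE) remains PPAD-hard to find \cite{YGH}. Correlation is the usual response to such hardness. Muller et al.\ \cite{Muller} developed mean field correlated equilibria as concepts that can be learned without monotonicity or contraction assumptions.

In their model the mediator randomizes once, before play begins. Zhao et al.\ \cite{Zhao} observed that routing advice and tax policy do not work in this way, and proposed the AMFCE as the target of Imitation Learning (IL). A signal is drawn at each step, and the incentive constraint is imposed at the population distribution that has actually been reached. This is a natural requirement whenever agents can see the traffic around them. It raises a basic question: \emph{does correlation still make MFGs tractable when agents can watch the population?}

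The difficulty in answering it is that a mediator need not be written down. A short program with fresh random bits can generate exponentially many flows. A lower bound for mixtures of a few policies, or for tabular policies, says nothing about such a program. In finite-horizon Markov games, for instance, sparse coarse correlated equilibria are hard to find \cite{FGK}, while equilibria with fresh randomness at each step are easy \cite{DGZ}. One might expect the same of AMFCE.

We show that the answer is no, for every mediator. Our contributions are these.
\begin{itemize}
\item We reduce any PPAD instance to a linear MFG in which the final population distribution of \emph{every} approximate AMFCE contains a solution with probability $0.99$ (Theorem~\ref{thm:main}). Hence sampling one trajectory of an AMFCE is as hard as finding a Nash equilibrium. This holds even if an agent may deviate only once, and only before reading its recommendation.
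\item We prove that demonstrations do not remove the obstacle (Theorem~\ref{thm:il}). The bound is exponential in a power of the horizon and uses no complexity assumption. It allows interaction with the expert and access to the reward.
\item We give a method for proving hardness against mediators with unlimited randomness (Theorem~\ref{thm:dich}). A mediator that avoids solving a hard game must be unpredictable. Its own play then supplies the challenges of a proof system, which forces the population to carry out a polynomial-space computation.
\end{itemize}

\section{Related work}

\paragraph{Mean Field Equilibria and Their Computation}
Correlated equilibria of MFGs were studied in \cite{CF,Muller}, and the adaptive notion is due to \cite{Zhao}. Yardim, Goldman and He \cite{YGH} proved PPAD-completeness of MFNE, already for linear rewards and population-independent transitions. Every MFNE is an AMFCE. Our lower bound extends hardness to this much larger set, and to a convex relaxation of it.

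\paragraph{Hardness of Correlated Equilibria}
The closest PPAD-hardness results restrict the output. They require stationarity \cite{DGZ}, or a mixture of few product policies \cite{FGK}, or small support \cite{CHPS}. Anagnostides et al.\ \cite{ADF} recently proved PPAD-hardness for correlated equilibria of concave and polytope games under any prescribed polynomial support bound. They also treat samplers subject to a larger bound. Their instance and accuracy depend on the bound, and their deviators see an entire recommended strategy. Here one game and one accuracy defeat all mediators, and a deviator sees only its state and the current population. Step-by-step recommendations are tractable in explicitly given game trees \cite{HvS}.

\paragraph{Multi-agent Imitation Learning}
For MFGs, \cite{Ramponi,Zhao,LL} bound equilibrium gaps in terms of an imitation loss that is assumed to be small. For finitely many players with unknown rewards, \cite{Tang,Freihaut} show that demonstrations alone can be insufficient and that expert queries help. Our lower bound survives both expert queries and reward queries.

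\paragraph{Borrowed Techniques}
The idea that predictable play in a repeated game must be close to Nash underlies \cite{FGK}. Our proof system builds on $\mathrm{IP}=\mathrm{PSPACE}$ \cite{LFKN,Shamir,Shen}, merges claims along a curve in the manner of \cite{GKR}, and uses an extractor as a sampler \cite{Zuckerman}. Paying provers to be truthful is the subject of rational proofs \cite{AM,CMS}. There the verifier has its own coins and a prover can change the transcript, and neither is true in our setting. Gate players and averaging over shifted thresholds come from \cite{DGP}. The IL bound also uses Jordan's game \cite{Jordan} and an argument on polynomials from \cite{AW}.

\section{Preliminaries}

\subsection{Mean field games}

An MFG has finite state and action sets $\cS,\cA$, times $0,\dots,T$, an initial distribution $\mu_0\in\cP(\cS)$, a kernel $P(s'|s,a)$ and rewards $r(s,a,\mu)\in[-1,1]$. Returns are undiscounted. In all our games the kernel is independent of the population. A \emph{stage policy} $\pi_t:\cS\to\cP(\cA)$ moves the population by
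\[
\mu_{t+1}=\Phi(\mu_t,\pi_t)=\sum_{s,a}\mu_t(s)\pi_t(a|s)P(\cdot|s,a).
\]
A sequence $\pi=(\pi_0,\dots,\pi_T)$ determines values through $V_{T+1}=0$ and
\[
Q_t(s,a)=r(s,a,\mu_t)+\sum_{s'}P(s'|s,a)V_{t+1}(s'),\qquad
V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a).
\]
The MFG is \emph{linear} if $r(s,a,\mu)=\sum_{s'}\bar r(s,a,s')\mu(s')$ with $|\bar r|\le1$. As an input, it is given by rational tables, with $T$ in unary.

\subsection{Results from complexity theory}

\begin{fact}[\cite{Rubinstein}]\label{f:poly}
There is a constant $\eta_*>0$ such that finding an $\eta_*$-Nash equilibrium of a polymatrix game, with two actions per player and total payoffs in $[0,1]$, is PPAD-hard.
\end{fact}

\begin{fact}[\cite{Babichenko}]\label{f:query}
There are constants $\Lambda_0,\eta_0,c_0>0$ with the following property. For all large $v$ there is a random map $f:[0,1]^v\to[0,1]^v$, $\Lambda_0$-Lipschitz in $\ell_\infty$, such that any algorithm making at most $2^{c_0v}$ queries finds $y$ with $\|f(y)-y\|_\infty\le\eta_0$ with probability at most $1/10$.
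\end{fact}

\begin{fact}[{\cite[Theorem 1.5]{GUV}}]\label{f:ext}
There is a constant $C_0\ge1$ with the following property. For all integers $N\ge2m\ge2$ there are $k\le N^{C_0}$ and a polynomial-time computable map $\Ext:\{0,1\}^N\times[k]\to\{0,1\}^m$ such that, whenever $|B|\ge2^{2m}$, the image of the uniform distribution on $B\times[k]$ is within total variation distance $1/4$ of uniform.
\end{fact}

\begin{fact}[\cite{WB}]\label{f:rs}
A univariate polynomial of degree less than $q/3$ over $\F_q$ can be recovered in time $\poly(q)$ from a table of its $q$ values with fewer than $q/3$ errors.
\end{fact}

\section{Problem formulation}

This section defines the equilibria, isolates the effect of observing the population, and states the main theorem.

\subsection{Mediators and adaptive equilibria}

\begin{definition}[Mediator]
A mediator is any probability law on sequences $(\pi_0,\dots,\pi_T)$ of stage policies. At time $t$, an agent in state $s$ privately receives an action drawn from $\pi_t(\cdot|s)$.
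\end{definition}

Under a mediator, $\mu_t,Q_t,V_t$ are random variables. The definition covers signals with arbitrary dependence over time, hidden memory, and policies that respond to past populations. In the next definition $s$ ranges over the states that are reachable at time $t$ under some choice of actions.

\begin{definition}[Equilibria]\label{def:eq}
A mediator is an \emph{$\epsilon$-AMFCE} if, for all $t$, $s$ and $u:\cA\to\cA$,
\begin{equation}\label{eq:amfce}
\E\Big[\sum_a\pi_t(a|s)\big(Q_t(s,u(a))-Q_t(s,a)\big)\,\Big|\,\mu_t\Big]\le\epsilon\quad\text{almost surely.}
\end{equation}
It is a \emph{blind $\epsilon$-equilibrium} if \eqref{eq:amfce} holds without the conditioning on $\mu_t$. It is a \emph{coarse $\epsilon$-AMFCE} if, for all $t$, $s$, $b\in\cA$ and Borel sets $H\subseteq\cP(\cS)$,
\begin{equation}\label{eq:coarse}
\E\big[\one\{\mu_t\in H\}\,\mu_t(s)\,\big(Q_t(s,b)-V_t(s)\big)\big]\le\epsilon .
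\end{equation}
\end{definition}

For independent signals $z_t$, policies $\pi_t(a|s,z_t)$ and $\epsilon=0$, condition \eqref{eq:amfce} is the condition $\Delta_t\le0$ of \cite{Zhao}. Taking $u\equiv b$ shows that \eqref{eq:amfce} implies \eqref{eq:coarse}. In \eqref{eq:coarse} an agent may opt out once, after seeing $(s,\mu_t)$ and before reading its recommendation, in the spirit of \cite{FBS}. Its gain is weighted by the probability of that situation. We prove the lower bounds for this weaker condition.

\subsection{What observing the population changes}

\begin{example}\label{ex:jordan}
Three groups of drivers choose between roads $0$ and $1$. Let $z_i$ be the fraction of group $i$ on road $1$. Group $i$ wants to avoid group $i-1$, so its gain from road $1$ over road $0$ is $1-2z_{i-1}$, with indices modulo $3$ \cite{Jordan}. Let the mediator draw $z$ uniformly from the six nonconstant vectors in $\{0,1\}^3$. Given its recommendation, a driver avoids the preceding group with probability $2/3$, and so obeys.

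Now let a second cohort play the same game a day later. Reusing the first signal is a blind equilibrium. It is not an AMFCE: the second cohort can read the signal from the population, and one of its groups then knows that it should switch. The mediator must either randomize again or play the unique Nash equilibrium $(\frac12,\frac12,\frac12)$.
\end{example}

Standard regret minimization handles the problem if agents are blind, or if the horizon is fixed.

\begin{proposition}\label{prop:easy}
Let $\epsilon\in(0,1]$. In a linear MFG, a blind $\epsilon$-equilibrium can be computed in time polynomial in the input size and $1/\epsilon$. An $\epsilon$-AMFCE can be sampled in time $(2|\cA|T/\epsilon)^{O(T)}$ times a polynomial in the input size. For arbitrary rewards, the same bounds hold for the number of reward queries.
\end{proposition}

See Appendix~\ref{a:easy} for the proof, and Table~\ref{tab} for a summary.

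\begin{table}[t]
\centering
\caption{Complexity in linear MFGs at inverse-polynomial accuracy.}\label{tab}
\begin{tabular}{lcl}
\hline
Concept & Correlated signals & Complexity\\ \hline
MFNE & no & PPAD-complete \cite{YGH}\\
Blind equilibrium & yes & polynomial (Proposition~\ref{prop:easy})\\
AMFCE, fixed horizon & yes & polynomial (Proposition~\ref{prop:easy})\\
AMFCE or coarse AMFCE & yes & PPAD-complete (Corollary~\ref{cor:ppad})\\ \hline
\end{tabular}
\end{table}

\subsection{Complexity of AMFCE}

\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$. There are deterministic polynomial-time algorithms \textsc{Build} and \textsc{Decode} with the following property. Given a polymatrix game $\Gamma$ as in Fact~\ref{f:poly}, \textsc{Build} outputs a linear MFG with two actions and deterministic transitions. For every coarse $T^{1-c}$-AMFCE of this MFG,
\[
\Pr\big[\textsc{Decode}(\Gamma,\mu_T)\text{ is an $\eta_*$-Nash equilibrium of }\Gamma\big]\ge0.99 .
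\]
\end{theorem}

The proof is in Appendix~\ref{a:main}. Its substance is hardness at inverse-polynomial accuracy, and the error $T^{1-c}$ follows by repeating the final payoff. Every mediator is a $2(T+1)$-AMFCE, so the range of exponents is essentially the largest possible.

\begin{corollary}\label{cor:ppad}
Consider the problem of finding an $\epsilon$-AMFCE of a linear MFG.
\begin{enumerate}
\item If the output is a list of sequences with their probabilities, the problem is PPAD-complete.
\item If the output may be any Boolean circuit that samples a sequence from uniform bits, the problem is solvable in randomized polynomial time if and only if every problem in PPAD is.
\end{enumerate}
Both statements remain true for coarse equilibria, and for $\epsilon=\lfloor T^{1-c}\rfloor$ with fixed rational $c\in(0,1)$.
\end{corollary}

The proof is in Appendix~\ref{a:cor}. The second statement applies to any mediator that can be trained and run in polynomial time, such as a recurrent or generative network.

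\section{Limits of imitation learning for AMFCE}

A learner that watches an equilibrium being played might hope to avoid computing one. We show that this can fail, even when the learner has far more access than IL usually provides.

\begin{definition}[Learner with budget $D$]
The learner knows $\cS,\cA,P,\mu_0,T$ and has unlimited computation. During training it performs at most $D$ adaptively chosen operations, each of one of three kinds:
\begin{enumerate}
\item observe an independent expert trajectory $(z_t,\pi_t,\mu_t)_{t\le T}$ in full;
\item obtain the expert's stage policy at a chosen time $t$, signal $z$ and population $\mu$, where $\mu$ is attainable at time $t$ under some policy;
\item obtain $r(\cdot,\cdot,\mu)$ at any chosen $\mu\in\cP(\cS)$.
\end{enumerate}
It outputs a randomized procedure that generates $(\pi_0,\dots,\pi_T)$ and may make $D$ further reward queries on each run. The \emph{recovered mediator} is the law of one run.
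\end{definition}

\begin{theorem}\label{thm:il}
For every $c\in(0,1)$ there is $\delta>0$ such that, for infinitely many $T$, there is a random MFG of horizon $T$, together with an expert, with the following properties.
\begin{enumerate}
\item There are two actions and at most $T$ states. The transitions are deterministic and are the same in every realization, as is $\mu_0$. The rewards are $1$-Lipschitz in $\mu$ for the $\ell_1$ norm.
\item The expert is an exact AMFCE. It has the form $\pi^E_t(a|s,z_t,\mu_t)$, where the signals $z_t$ are independent and uniform on six values.
\item For every learner with budget $D\le2^{T^\delta}$, the recovered mediator is a coarse $T^{1-c}$-AMFCE with probability at most $1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:il}. In the same games, a blind equilibrium needs polynomially many reward queries and no demonstrations, by Proposition~\ref{prop:easy}. Taking a learner that ignores the expert, we also obtain a query lower bound for computing an AMFCE.

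The expert here responds to the population, as the experts of \cite{LL} do. The guarantee in \cite{Zhao} concerns experts that do not, and it assumes a small adversarial loss. Theorem~\ref{thm:il} does not contradict that statement. It rules out a polynomial sample bound for general experts that respond to the population, whatever the algorithm.

\section{Construction of the hard games}

Both theorems come from one construction. Successive cohorts play copies of a hard base game. Other agents announce the bits of an interactive proof whose challenges are the outcomes of those copies. A final group evaluates the verifier.

Two obstacles shape the design. First, the challenges are chosen by the mediator and are only slightly unpredictable. Second, a single agent cannot affect whether the proof is accepted, so rewarding acceptance creates no incentive. The verifier must identify a particular wrong bit, and it must do so with weak coins.

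\subsection{Staged games}

\begin{definition}[Staged game]
A staged game has variables $x_1,\dots,x_n\in[0,1]$. Variable $i$ has a \emph{date} $t_i\in\{0,\dots,n-1\}$ and a \emph{gain} $F_i:[0,1]^n\to[-1,1]$. For a random vector $x$, let $\cF_t=\sigma(x_j:t_j<t)$. We call $x$ \emph{$\epsilon$-stable} if
\begin{equation}\label{eq:stable}
\E\big[\one_H\,(b-x_i)F_i(x)\big]\le\epsilon
\qquad\text{for all } i,\ b\in\{0,1\},\ H\in\cF_{t_i}.
\end{equation}
\end{definition}

Here $x_i$ is the fraction of group $i$ that takes action $1$, and $F_i$ is the advantage of action $1$ over action $0$.

\begin{lemma}\label{lem:embed}
Suppose all gains are $\lambda$-Lipschitz in $\ell_\infty$, with $\lambda\ge3$, and let $T\ge2n$. There is an MFG of horizon $T$ with $3n(n+1)$ states, two actions, deterministic transitions and $1$-Lipschitz rewards, in which every coarse $\epsilon$-AMFCE yields a $(2\lambda n^2\epsilon/T)$-stable vector $x$. This vector can be read from $\mu_T$. If the gains are affine, the MFG can be taken linear.
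\end{lemma}

The proof is in Appendix~\ref{a:embed}.

\subsection{Challenges from a base game}

Let $\nu$ be an integer size parameter that exceeds a sufficiently large absolute constant. A \emph{base game} is a map $G:[0,1]^d\to[-1,1]^d$ that is $\nu$-Lipschitz in $\ell_\infty$, with $d\le\nu$, together with an accuracy $\eta\ge1/\nu$. A point $y$ is a \emph{solution} if $(b-y_i)G_i(y)\le\eta$ for all $i$ and all $b\in\{0,1\}$. Put
\[
\ell=4\nu^2,\qquad M=\nu^2,\qquad N=Md\ell .
\]
An even integer $K$ is fixed in Section~\ref{s:game}. For a \emph{shift} $\theta\in\{0,\dots,K-1\}$, define thresholds $\alpha_{\theta,a}=(a+\theta/K)/\ell$ for $a=0,\dots,\ell-1$. The \emph{$\theta$-code} of $y$ is the string $\omega\in\{0,1\}^{d\ell}$ with $\omega_{i,a}=\one\{y_i\ge\alpha_{\theta,a}\}$. For any string $\omega$ let $\hat y_i(\omega)=\ell^{-1}\sum_a\omega_{i,a}$. If $\omega$ is a code of $y$, then
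\begin{equation}\label{eq:round}
\|\hat y(\omega)-y\|_\infty\le1/\ell .
\end{equation}
Call $\omega$ \emph{solved} if $\hat y(\omega)$ is a solution. A \emph{challenge} is a string in $\{0,1\}^N$, viewed as $M$ codes.

\subsection{A verifier that locates errors}

Let $q=2^m$ be the least power of two with $q\ge6\nu N^{C_0}$. Then $q=\poly(\nu)$ and $2m\le N$. Identify $\F=\F_q$ with $\{0,1\}^m$, and take $\Ext$ and $k$ from Fact~\ref{f:ext}.

\begin{definition}[Ladder]
A ladder consists of polynomials $U_1,\dots,U_R\in\F[X_1,\dots,X_v]$ of total degree at most $\nu$, with $R,v\le\nu$, and at most $\nu$ \emph{targets} in $\{0,1\}^v$. The bottom polynomial $U_R=g_{w_0}$ may depend on a challenge $w_0$. For each $j<R$, an index $i$ and one of the following four rules are fixed in advance:
\begin{equation}\label{eq:rules}
U_j=U^0U^1,\quad U_j=U^0+U^1-U^0U^1,\quad U_j=U^0+U^1,\quad U_j=(1-X_i)U^0+X_iU^1 .
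\end{equation}
Here $U^b$ is $U_{j+1}$ with $X_i$ set to $b$. The \emph{answer} is the list of values of $U_1$ at the targets.
\end{definition}

Thus the value of $U_j$ at a point is determined by the values of $U_{j+1}$ at two points, which we call its \emph{children}.

Fix an enumeration of $\F$. The \emph{curve through} a list of $L\le q$ points of $\F^v$ is the polynomial map $\F\to\F^v$ of degree less than $L$ that sends the $i$th field element to the $i$th point. Given challenges $w_0,\dots,w_{R-1}$, let $C_1$ be the curve through the targets. For $1\le j<R$, let $C_{j+1}$ be the curve through the $2k$ children of the points $C_j(\Ext(w_j,e))$, $e\in[k]$. The \emph{honest tables} are
\[
h_j=\big(U_j(C_j(\tau))\big)_{\tau\in\F},\qquad j=1,\dots,R .
\]
The table $h_j$ depends only on $w_0,\dots,w_{j-1}$, and $h_1$ begins with the answer. We regard $h=(h_1,\dots,h_R)$ as a string of $J=Rqm$ bits, with $p$th bit $h[p]$. Algorithm~\ref{alg} examines a claimed string $\xi=(\xi_1,\dots,\xi_R)$ of the same format.

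\begin{algorithm}[ht]
\caption{\textsc{Locate}$(w_0,\dots,w_{R-1},\xi)$}\label{alg}
\begin{algorithmic}
\STATE Compute all curves, and compute $h_R$ by evaluating $g_{w_0}$.
\STATE If $\xi_R\ne h_R$, return a bit position where they differ.
\FOR{$j=R-1,\dots,1$}
\STATE From $h_{j+1}$, compute $h_j$ at the points $\Ext(w_j,e)$, $e\in[k]$.
\STATE If $\xi_j$ disagrees at one of these points, return a bit position of disagreement.
\STATE Decode $\xi_j$ by Fact~\ref{f:rs} and use the result as $h_j$. If decoding fails, return $\bot$.
\STATE If $\xi_j\ne h_j$, return a bit position where they differ.
\ENDFOR
\STATE Return $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loc}
For $1\le j<R$ there are sets $B_j\subseteq\{0,1\}^N$, depending only on $w_0,\dots,w_{j-1}$ and $\xi_j$, such that $|B_j|<q^2$, and $B_j=\emptyset$ when $\xi_j=h_j$. If $w_j\notin B_j$ for all $1\le j<R$, then \textsc{Locate} returns $\bot$ when $\xi=h$, and otherwise returns a position $p$ with $\xi[p]\ne h[p]$.
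\end{lemma}

The proof is in Appendix~\ref{a:loc}.

\subsection{The game and its equilibria}\label{s:game}

Set $K=2\nu^6J^2$, and let $\beta_\sigma=\frac13+\frac{\sigma-1/2}{3K}$ for $\sigma\in[K]$. These thresholds lie in $(\frac13,\frac23)$, with half of them on each side of $\frac12$. The dates of the staged game follow the order
\[
\text{phase }0,\ \text{message }1,\ \text{phase }1,\ \dots,\ \text{phase }R-1,\ \text{message }R,\ \text{gates}.
\]

\paragraph{Phases}
A phase consists of $M$ \emph{blocks} at successive dates. A block is a vector $y$ of $d$ variables with a common date and gains $G(y)$. For a shift $\theta$, the $\theta$-codes of the blocks of phase $j$ form a challenge $w_j$.

\paragraph{Messages}
For each shift $\theta$ and each $p\in[J]$ there is a \emph{prover variable} $x_{\theta,p}$. It has the date of message $j$ when $p$ belongs to table $j$. The \emph{$\sigma$-reading} of copy $\theta$ is the string $\xi^\sigma$ with $\xi^\sigma[p]=\one\{x_{\theta,p}\ge\beta_\sigma\}$.

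\paragraph{Gates}
For each pair $(\theta,\sigma)$ take a Boolean circuit whose inputs are all the $\theta$-codes and the $\sigma$-reading of copy $\theta$. It has two outputs, labelled $+$ and $-$, for each $p\in[J]$. If some input code is solved, or if \textsc{Locate} returns $\bot$, all outputs are $0$. Otherwise \textsc{Locate} returns some $p$, and exactly one output is $1$: it is $(p,+)$ if $\xi^\sigma[p]=0$, and $(p,-)$ if $\xi^\sigma[p]=1$.

Every node of every circuit becomes a \emph{gate variable}. Gate variables have distinct dates, in topological order, and the following gains.
\begin{itemize}
\item An input node has gain $y_i-\alpha_{\theta,a}$ or $x_{\theta,p}-\beta_\sigma$, according to the bit it represents.
\item A NAND node with input variables $x',x''$ has gain $(3-2x'-2x'')/3$.
\item An \emph{oracle node} for a Boolean function $\varphi$, with input variables $x'=(x'_j)_j$, has gain $(2\varphi([x'])-1)\min_j|2x'_j-1|$. Here $[x']$ rounds each coordinate to a nearest bit.
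\end{itemize}
Oracle nodes are used only for Theorem~\ref{thm:il}, to test whether a code is solved and to return bits of values of $g_w$. Finally, write $x^{\pm}_{\theta,\sigma,p}$ for the output variables, and give $x_{\theta,p}$ the gain
\begin{equation}\label{eq:prover}
F_{\theta,p}(x)=\frac1K\sum_{\sigma=1}^K\big(x^+_{\theta,\sigma,p}-x^-_{\theta,\sigma,p}\big).
\end{equation}

All gate and prover gains take values in $[-1,1]$ and are $2$-Lipschitz. For an oracle node, this is clear when two inputs $x',x''$ have the same rounding. If they round differently in coordinate $j$, the absolute values of the two gains sum to at most $2|x'_j-x''_j|$. If $G$ is affine and there are no oracle nodes, all gains are affine. In both applications the circuits have size $\poly(\nu)$, so the number $n$ of variables is $\poly(\nu)$. Put
\[
\zeta=\frac1{2K\ell},\qquad \epsilon_0=\frac{\zeta^2}{\nu^8Jn}.
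\]

\begin{theorem}\label{thm:dich}
Let $x$ be $\epsilon_0$-stable, let $\theta$ be an independent uniform shift, and let $W\subseteq\{0,1\}^N$ be a fixed set with $|W|\le e^{\nu/16}$. With probability at least $1-1/\nu$, one of the following holds.
\begin{enumerate}
\item[(A)] The $\theta$-code of some block is solved.
\item[(B)] We have $w_0\notin W$, and $|x_{\theta,p}-h[p]|<1/2$ for every $p\in[J]$.
\end{enumerate}
Here $w_0$ and $h$ are computed from the $\theta$-codes. In case (B), rounding the first message of copy $\theta$ gives the answer of the ladder.
\end{theorem}

The proof is in Appendix~\ref{a:dich}. For Theorem~\ref{thm:main}, we choose a ladder whose answer is itself a solution of the base game, so both cases reveal a solution. For Theorem~\ref{thm:il}, we make each case exponentially hard to bring about.

\section{Conclusion}

Once incentives are conditioned on the current population, correlation gives no worst-case computational advantage over Nash equilibrium in linear MFGs. For general rewards, even demonstrations of an exact equilibrium do not restore tractability. Efficient methods for AMFCE must therefore use further structure in the game, the expert or the deviations.

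Two cases are not settled here. We do not treat an error that is a small constant fraction of $T$. Also, as is usual for equilibrium concepts, deviations are not required to be efficiently computable, and our proof uses this freedom. The complexity of AMFCE against computationally bounded agents remains open.

\appendix
\section{Proof}

\subsection{Proof of Proposition~\ref{prop:easy}}\label{a:easy}

By \cite{BM}, there is a deterministic polynomial-time learner over $\cP(\cA)$ whose average swap regret is at most $\epsilon/2$ after $L=\poly(|\cA|,T,1/\epsilon)$ rounds, for any payoff vectors with entries in $[-T-1,T+1]$. Round its proposals to a common polynomial denominator, at an additional cost of $\epsilon/2$.

For the blind equilibrium, run one learner for each pair $(t,s)$. In each round the proposals form a sequence $\pi$, and learner $(t,s)$ receives the vector $Q_t(s,\cdot)$ of that sequence. The uniform mixture of the $L$ sequences satisfies the unconditional version of \eqref{eq:amfce}.

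For the AMFCE, define a deterministic procedure $\textsc{Solve}(t,\mu)$ that returns $L$ stage policies and a value vector. At $t=T+1$ the value vector is zero. At $t\le T$, run one learner for each state for $L$ rounds. If the proposals in round $i$ form $\pi^i$, call $\textsc{Solve}(t+1,\Phi(\mu,\pi^i))$ to obtain a value vector $V^i$, and give learner $s$ the payoffs
\[
Q^i(s,a)=r(s,a,\mu)+\sum_{s'}P(s'|s,a)V^i(s').
\]
Return $\pi^1,\dots,\pi^L$ and the vector $s\mapsto L^{-1}\sum_{i,a}\pi^i(a|s)Q^i(s,a)$.

The mediator draws independent uniform signals $z_t\in[L]$ and uses the $z_t$th policy of $\textsc{Solve}(t,\mu_t)$. Backward induction gives $\E[Q_t\mid\mu_t,z_t=i]=Q^i$, so \eqref{eq:amfce} is the swap regret bound. There are $L^{O(T)}$ calls. In a linear MFG all numbers involved have polynomial length. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{a:embed}

A state is a triple $(i,o,t)$, consisting of a group $i\in[n]$, a choice $o\in\{*,0,1\}$ and a clock $t\in\{0,\dots,n\}$. The initial distribution is uniform on the states $(i,*,0)$. The clock advances by one at each step until it reaches $n$. In the \emph{decision state} $s_i=(i,*,t_i)$, action $a\in\{0,1\}$ sets $o=a$. In all other states, $o$ stays unchanged and actions have no effect.

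Put $x_j(\mu)=\min\{1,n\mu(j,1,n)\}$. The reward in state $(i,1,n)$ is $F_i(x(\mu))/(\lambda n)$, and all other rewards are zero. These rewards are bounded by $1$ and are $1$-Lipschitz.

If $F_i$ is affine, omit the minimum with $1$, which changes nothing on attainable distributions. The constant term of $F_i$ has absolute value at most $1$, and its other coefficients have absolute value at most $2$. Writing the constant term as a multiple of $\sum_s\mu(s)$ gives a linear reward with $|\bar r|\le(1+2n)/(\lambda n)\le1$.

Given a mediator, set $x_i=\pi_{t_i}(1|s_i)$. For $t\le n$, the distribution $\mu_t$ is an injective affine function of $(x_j:t_j<t)$, so $\sigma(\mu_t)=\cF_t$. For $t\ge n$ we have $x(\mu_t)=x$. Moreover $\mu_{t_i}(s_i)=1/n$ and
\begin{equation}\label{eq:Q}
Q_{t_i}(s_i,b)=b\,\frac{T-n+1}{\lambda n}\,F_i(x).
\end{equation}
Hence the left side of \eqref{eq:coarse} at $(t_i,s_i)$ is the left side of \eqref{eq:stable} multiplied by $(T-n+1)/(\lambda n^2)$. This factor is at least $T/(2\lambda n^2)$. \qed

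\subsection{Proof of Lemma~\ref{lem:loc}}\label{a:loc}

Each curve is defined by at most $2N^{C_0}$ points. So $h_j$ is the table of a polynomial of degree less than $2\nu N^{C_0}\le q/3$.

Let $E_j=\{\tau\in\F:\xi_j(\tau)\ne h_j(\tau)\}$. If $|E_j|<q/3$, put $B_j=\emptyset$. Otherwise put
\[
B_j=\{w:\Ext(w,e)\notin E_j\text{ for all }e\in[k]\}.
\]
In the second case, the image of $B_j\times[k]$ misses a set of density at least $1/3>1/4$. Fact~\ref{f:ext} therefore gives $|B_j|<q^2$.

Assume that $w_j\notin B_j$ for all $j$. The algorithm computes $h_R$ correctly. Suppose it enters iteration $j$ with the correct table $h_{j+1}$. The first $2k$ entries of that table are the values of $U_{j+1}$ at the children of the sampled points. So the sampled entries of $h_j$ are computed correctly, and any disagreement reported among them is a true error of $\xi_j$.

If there is no such disagreement, all sampled points avoid $E_j$. Since $w_j\notin B_j$, this forces $|E_j|<q/3$, and decoding returns the correct $h_j$. By induction, every reported position is a true error, and $\bot$ is returned exactly when $\xi=h$. \qed

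\subsection{Proof of Theorem~\ref{thm:dich}}\label{a:dich}

For a fixed shift $\theta$, call an outcome \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(R1)] Every gate variable with gain at least $\zeta$ has value at least $1-\zeta$. Every gate variable with gain at most $-\zeta$ has value at most $\zeta$.
\item[(R2)] Every block variable is at distance at least $\zeta$ from all thresholds $\alpha_{\theta,a}$.
\item[(R3)] Either (A) holds, or else $w_0\notin W$ and $w_j\notin B_j^\sigma$ for all $1\le j<R$ and $\sigma\in[K]$.
\end{enumerate}
Here $B_j^\sigma$ is the set of Lemma~\ref{lem:loc} for the reading $\xi^\sigma$. Steps 1 to 3 show that irregular outcomes are rare. Step 4 uses the incentives of the provers.

\paragraph{Step 1: gates.}
The gain of a gate variable $i$ depends only on earlier variables, so $H=\{F_i\ge\zeta\}$ belongs to $\cF_{t_i}$. On $H$ the quantity $(1-x_i)F_i$ is nonnegative, and it is at least $\zeta^2$ when $x_i<1-\zeta$. By \eqref{eq:stable}, this violation has probability at most $\epsilon_0/\zeta^2$. The case $F_i\le-\zeta$ is the same with $b=0$. So (R1) fails with probability at most $2n\epsilon_0/\zeta^2$.

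\paragraph{Step 2: shifts.}
Over all $\theta$ and $a$, the thresholds $\alpha_{\theta,a}$ are distinct multiples of $2\zeta$. Each block variable is therefore at distance less than $\zeta$ from at most one of them. There are $RMd\le\nu^4$ block variables. Averaged over $\theta$, the probability that (R2) fails is at most $\nu^4/K$.

\paragraph{Step 3: unsolved challenges are unpredictable.}
Fix $\theta$, and consider a block $y$ with date $t$. Call it \emph{stuck} if there is an unsolved string $\omega$ with
\[
\Pr[\text{the $\theta$-code of $y$ is }\omega\mid\cF_t]>1-\frac1{8\nu}.
\]
Being stuck is an event in $\cF_t$. On this event, $\omega$ is unique and $\cF_t$-measurable.

For each unsolved $\omega$, fix a witness $(i,b)$ with $(b-\hat y_i(\omega))G_i(\hat y(\omega))>\eta$. The function $y\mapsto(b-y_i)G_i(y)$ is $(1+\nu)$-Lipschitz. By \eqref{eq:round}, every $y$ with code $\omega$ satisfies
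\[
(b-y_i)G_i(y)\ge\eta-\frac{1+\nu}{\ell}\ge\frac1{2\nu}.
\]
Let $H_{i,b}\in\cF_t$ be the event that the block is stuck at a string with witness $(i,b)$. On this event,
\[
\E[(b-y_i)G_i(y)\mid\cF_t]\ge\Big(1-\frac1{8\nu}\Big)\frac1{2\nu}-\frac1{8\nu}\ge\frac1{4\nu}.
\]
Thus \eqref{eq:stable} gives $\Pr[H_{i,b}]\le4\nu\epsilon_0$. Summing over $2d$ witnesses and $RM$ blocks, the probability that some block is stuck is at most $8\nu^5\epsilon_0$.

Now let $t$ be the first date of phase $j$, and fix a challenge $w$ consisting of $M$ unsolved strings. Conditioning on the blocks one at a time gives
\begin{equation}\label{eq:entropy}
\Pr[w_j=w\text{ and no block of phase $j$ is stuck}\mid\cF_t]\le\Big(1-\frac1{8\nu}\Big)^M\le e^{-\nu/8}.
\end{equation}
For $j\ge1$, the set $\bigcup_\sigma B_j^\sigma$ has at most $Kq^2$ elements. It is $\cF_t$-measurable, because message $j$ precedes phase $j$. For $j=0$, the set $W$ is fixed. If (A) fails, every challenge consists of unsolved strings. Summing \eqref{eq:entropy} over such members of these sets gives
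\[
\Pr[\text{(R3) fails}]\le8\nu^5\epsilon_0+\big(e^{\nu/16}+\nu Kq^2\big)e^{-\nu/8}.
\]

\paragraph{Step 4: provers.}
Fix $\theta$. The honest bit $h[p]$ is determined by variables dated before $x_{\theta,p}$. Apply \eqref{eq:stable} to $x_{\theta,p}$ with $H=\{h[p]=b\}$, and sum over $b$ and $p$. We obtain
\begin{equation}\label{eq:upper}
\E Z\le2J\epsilon_0,\qquad\text{where}\quad Z=\sum_p(h[p]-x_{\theta,p})F_{\theta,p}(x).
\end{equation}
By \eqref{eq:prover}, $Z$ is the average over $\sigma\in[K]$ of
\[
Z_\sigma=\sum_p(h[p]-x_{\theta,p})\big(x^+_{\theta,\sigma,p}-x^-_{\theta,\sigma,p}\big),
\]
and $Z_\sigma\ge-J$ always.

Call $\sigma$ \emph{clean} if $|x_{\theta,p}-\beta_\sigma|\ge\zeta$ for all $p$. The thresholds $\beta_\sigma$ have spacing $1/(3K)\ge2\zeta$, so at most $J$ values of $\sigma$ are not clean.

Take a regular outcome and a clean $\sigma$. We claim that every variable of circuit $(\theta,\sigma)$ is within $\zeta$ of its correct Boolean value. For input nodes this follows from (R1), (R2) and cleanness. If the inputs of another node are within $\zeta\le1/8$ of their correct values, its gain has the correct sign and absolute value at least $1/6$. Then (R1) completes the induction.

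Hence $Z_\sigma\ge Z_\sigma^*-2J\zeta$, where $Z^*_\sigma$ is computed from the correct Boolean outputs. If (A) holds, or if $\xi^\sigma=h$, all these outputs vanish and $Z_\sigma^*=0$. Otherwise, by (R3) and Lemma~\ref{lem:loc}, \textsc{Locate} returns a position $p$ with $\xi^\sigma[p]\ne h[p]$. There are two cases.
\begin{itemize}
\item If $h[p]=1$, then $x_{\theta,p}<\beta_\sigma<2/3$ and output $(p,+)$ is on. So $Z_\sigma^*=1-x_{\theta,p}>1/3$.
\item If $h[p]=0$, then $x_{\theta,p}\ge\beta_\sigma>1/3$ and output $(p,-)$ is on. So $Z_\sigma^*=x_{\theta,p}>1/3$.
\end{itemize}

Let $\mathcal E$ be the event that the outcome is regular and that both (A) and (B) fail. On $\mathcal E$ we have $w_0\notin W$ by (R3), so $|x_{\theta,p}-h[p]|\ge1/2$ for some $p$. At least $K/2$ thresholds misread this bit, and at least $K/2-J$ of them are clean. Therefore, on every regular outcome,
\[
Z\ge\one_{\mathcal E}\,\frac{K/2-J}{3K}-\frac{J^2}{K}-2J\zeta\ge\frac{\one_{\mathcal E}}6-\frac{2J^2}K .
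\]
On irregular outcomes, $Z\ge-J$. Taking expectations and using \eqref{eq:upper},
\[
\Pr[\text{(A) and (B) fail}]\le\Pr[\mathcal E]+\Pr[\text{irregular}]
\le12J\epsilon_0+\frac{12J^2}K+7J\Pr[\text{irregular}].
\]

Average over $\theta$ and insert Steps 1 to 3. The failure probability is at most
\[
12J\epsilon_0+\frac{12J^2}K+7J\Big(\frac{2n\epsilon_0}{\zeta^2}+\frac{\nu^4}K+8\nu^5\epsilon_0+e^{-\nu/16}+\nu Kq^2e^{-\nu/8}\Big).
\]
The numbers $J,K,q$ are bounded by absolute polynomials in $\nu$. With our choices of $K$ and $\epsilon_0$, the expression is $O(\nu^{-2})$. It is at most $1/\nu$ for large $\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

\paragraph{The base game.}
Let $\Gamma$ have $d$ players, and let $y_i$ be the probability that player $i$ takes action $1$. Let $G_i(y)$ be that player's payoff from action $1$ minus its payoff from action $0$. Each $G_i$ is affine with values in $[-1,1]$ on the cube, and is therefore $2$-Lipschitz in $\ell_\infty$. We may assume that $\eta_*$ is rational. With $\eta=\eta_*$, the solutions of $G$ are exactly the $\eta_*$-Nash equilibria of $\Gamma$.

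\paragraph{The ladder.}
Rounding an exact Nash equilibrium to the grid of mesh $1/\lceil3/\eta_*\rceil$ gives a solution. Encode grid points by $O(d)$ bits, and let $y^*$ be the lexicographically first solution on the grid. By the Cook--Levin theorem, the statement ``bit $i$ of $y^*$ is $1$'' can be written in polynomial time as a closed quantified Boolean formula $\Psi_i$. Put $\bigvee_i(X_i\wedge\Psi_i)$ in prenex form, with the $X_i$ as free variables and with $v$ variables in total.

We arithmetize as in \cite{Shen}. Write the quantifier-free part with $\wedge$ and $\neg$, and replace these by multiplication and by subtraction from $1$. This gives the bottom polynomial $g$, which here does not depend on $w_0$. Its degree is at most the length of the formula.

Going upward, apply the fourth rule of \eqref{eq:rules} to every variable. Then eliminate the innermost quantifier, using the first rule for $\forall$ and the second for $\exists$. Repeat until no quantifier is left. The fourth rule replaces positive powers of $X_i$ by $X_i$, so it preserves Boolean values and does not raise the degree. Quantifier rules are applied only to multilinear polynomials, and produce degree at most $2v$. There are $O(v^2)$ steps.

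Take as targets the unit vectors of the free variables. Over any field, the answer is the encoding of $y^*$. The number of steps and the degree bounds do not depend on the field. So we can choose $\nu\ge100$, polynomial in the length of $\Gamma$, that bounds this length and all required parameters.

\paragraph{The reduction.}
Evaluating $g$, testing whether a code is solved, and running \textsc{Locate} take time $\poly(\nu)$. The circuits can therefore be built from NAND nodes in polynomial time. All gains are affine, and $n$ and $1/\epsilon_0$ are polynomial.

\textsc{Build} applies Lemma~\ref{lem:embed} with $\lambda=3$ and a polynomial horizon $T\ge(6n^2/\epsilon_0)^{1/c}$. Every coarse $T^{1-c}$-AMFCE then yields an $\epsilon_0$-stable vector $x$.

\textsc{Decode} reads $x$ from $\mu_T$. For each $\theta$, it tests the points $\hat y(\omega)$ given by the $\theta$-codes of all blocks. It also tests the grid point, if any, encoded by the rounded first message of copy $\theta$. It outputs the first solution found. By Theorem~\ref{thm:dich} with $W=\emptyset$, it succeeds with probability at least $1-1/\nu\ge0.99$. \qed

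\subsection{Proof of Corollary~\ref{cor:ppad}}\label{a:cor}

For hardness, combine Theorem~\ref{thm:main} with Fact~\ref{f:poly}. Given a list, decode every listed sequence. Given a circuit, draw one sample and decode it. Solutions can be checked, so the success probability can be amplified by repetition.

For the converse, consider the self-map of the product of simplices that replaces each $\pi_t(\cdot|s)$ by the Euclidean projection of $\pi_t(\cdot|s)+Q_t(s,\cdot)$ onto $\cP(\cA)$. In a linear MFG, this map is computable in polynomial time and has a polynomial Lipschitz constant. Finding a point that such a map moves by at most a given $\epsilon'$ is in PPAD \cite[Proposition 2.2]{EY}.

Fix $(t,s)$, write $\rho=\pi_t(\cdot|s)$ and $Q=Q_t(s,\cdot)$, and let $\rho'$ be the projection of $\rho+Q$. Suppose $\|\rho'-\rho\|_2\le\epsilon'$. For every vertex $e_b$ of the simplex, $\langle\rho+Q-\rho',e_b-\rho'\rangle\le0$. Hence
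\[
Q_t(s,b)-V_t(s)=\langle Q,e_b-\rho\rangle\le(2+\|Q\|_2)\,\epsilon'.
\]
Since $\|Q\|_2\le(T+1)|\cA|$, the choice $\epsilon'=\epsilon/(2+(T+1)|\cA|)$ makes the point mass at $\pi$ an $\epsilon$-AMFCE. It can be output in either format. Finally, a listed mediator can be checked in polynomial time by grouping its sequences according to $\mu_t$. \qed

\subsection{Proof of Theorem~\ref{thm:il}}\label{a:il}

Let $v$ be large, put $\nu=3v$, and draw $f$ as in Fact~\ref{f:query}.

\paragraph{The base game.}
Its variables are $(y,z)\in[0,1]^v\times[0,1]^3$. Write $\bar z_i=2z_i-1$, with indices modulo $3$. The gain of $z_i$ is $-\bar z_{i-1}$, as in Example~\ref{ex:jordan}. The gain of $y_i$ is $(1-|\bar z_1|)(f_i(y)-y_i)$. These gains are $(\Lambda_0+3)$-Lipschitz. Put $\eta=\min\{1/8,\eta_0^2/2\}$.

We claim that every solution satisfies $\|f(y)-y\|_\infty\le\eta_0$. The condition for $z_i$ reads
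\[
\tfrac12\big(|\bar z_{i-1}|+\bar z_i\bar z_{i-1}\big)\le\eta\le\tfrac18 .
\]
So if $|\bar z_{i-1}|\ge1/2$, then $\bar z_i$ has the opposite sign and $|\bar z_i|\ge1/2$. This cannot continue around a cycle of length three. Hence $|\bar z_1|<1/2$. Now take $b=1$ if $f_i(y)\ge y_i$, and $b=0$ otherwise. Then $|b-y_i|\ge|f_i(y)-y_i|$, and the condition for $y_i$ gives $\frac12(f_i(y)-y_i)^2\le\eta$. The claim follows.

\paragraph{The ladder and the MFG.}
For each $w\in\{0,1\}^N$, let $g_w$ be an independent uniformly random polynomial over $\F$ in $v$ variables, of degree at most $2$ in each variable. Apply the third rule of \eqref{eq:rules} once to each variable, and use the single target $0$. The answer is
\[
\Sigma(g_{w_0})=\sum_{e\in\{0,1\}^v}g_{w_0}(e).
\]
Use oracle nodes to evaluate the polynomials $g_w$ and to test whether a code is solved. Apply Lemma~\ref{lem:embed} with $\lambda=\nu$ and $T=\lceil(2\nu n^2/\epsilon_0)^{1/c}\rceil$. Then $T=\poly(v)$ and $T\ge|\cS|$, and only the rewards depend on $f$ and $(g_w)$. This proves the first property. Choose $\delta>0$ such that $T^\delta\le\sqrt v$ for all large $v$.

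\paragraph{The expert.}
The signals are independent and uniform on the six nonconstant vectors in $\{0,1\}^3$. In each block, the expert sets $y=0$ and sets $z$ equal to the current signal. It sets each prover variable $x_{\theta,p}$ to the honest bit computed from the earlier $\theta$-codes. It sets a gate variable to $1$ if its gain is nonnegative, and to $0$ otherwise. Everywhere else it recommends action $0$. These rules depend only on $(t,s,z_t,\mu_t)$.

Actions matter only in decision states. There, by \eqref{eq:Q}, condition \eqref{eq:amfce} with $\epsilon=0$ amounts to
\[
\E[x_iF_i\mid\cF_{t_i}]\ge0\qquad\text{and}\qquad\E[(1-x_i)F_i\mid\cF_{t_i}]\le0 .
\]
For the $z$-variables this is the calculation in Example~\ref{ex:jordan}. The $y$-variables have gain zero, because $|\bar z_1|=1$. Gate variables satisfy both inequalities pointwise, and they evaluate their circuits exactly. Every reading of every copy is honest, so all circuit outputs are zero by Lemma~\ref{lem:loc}. Thus the prover variables have gain zero as well. This proves the second property.

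\paragraph{The lower bound.}
Let $D\le2^{\sqrt v}$. We simulate the learner using access to $f$ and $(g_w)$. During training, whenever anything about a polynomial $g_w$ is needed, we \emph{open} it, that is, we read it entirely. A single gain, or a single decision of the expert, needs at most one query to $f$ or one opened polynomial. So training uses at most $nD$ queries to $f$, and opens a set $W$ of at most $nD$ indices.

Next we run the learner's output procedure once. Its reward queries need at most $nD$ queries to $f$ and at most $nD$ evaluations of polynomials at single points. We open nothing further. Finally, we draw a uniform shift $\theta$ and test the $\theta$-codes of all blocks, with at most $n$ more queries to $f$. For large $v$,
\[
nD\le e^{\nu/16},\qquad nD<2^v,\qquad 2nD+n\le2^{c_0v}.
\]

Let $\kappa$ be the probability that the recovered mediator is a coarse $T^{1-c}$-AMFCE. Given the game and the outcome of training, both the mediator and $W$ are fixed. Lemma~\ref{lem:embed} and Theorem~\ref{thm:dich} therefore give
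\begin{equation}\label{eq:final}
\kappa\,(1-1/\nu)\le\Pr[\text{(A)}]+\Pr[\text{(B)}].
\end{equation}
In case (A) the simulation finds an $\eta_0$-approximate fixed point of $f$. The polynomials are independent of $f$, so Fact~\ref{f:query} gives $\Pr[\text{(A)}]\le1/10$.

In case (B) the simulation produces an index $w_0\notin W$ and the value $\Sigma(g_{w_0})$. Condition on $f$, on all coins and signals, and on everything read from the polynomials. This fixes $w_0$, $W$ and the claimed value. If $w_0\notin W$, then $g_{w_0}$ is uniform on the affine space of polynomials that take the observed values on a set $Y$ with $|Y|<2^v$.

We now argue as in \cite{AW}. Multilinear polynomials form a space of dimension $2^v$, so some nonzero multilinear $\psi$ vanishes on $Y$. A multilinear polynomial is determined by its Boolean values, so $\psi(e)\ne0$ for some $e\in\{0,1\}^v$. Let $\chi_e$ be the multilinear polynomial equal to $1$ at $e$ and $0$ at all other Boolean points. The product $\psi\chi_e$ has degree at most $2$ in each variable, vanishes on $Y$, and satisfies $\Sigma(\psi\chi_e)=\psi(e)\ne0$.

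Thus the linear functional $\Sigma$ is nonconstant on the affine space, and $\Sigma(g_{w_0})$ is uniform on $\F$. It follows that $\Pr[\text{(B)}]\le1/q$. By \eqref{eq:final},
\[
\kappa\le\frac{1/10+1/q}{1-1/\nu}\le\frac14
\]
for large $v$. \qed

\end{document}
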